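# Geodesics on Spaces of $BV^2$-Immersions in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nardi, Peyré and Vialard stated that two planar $BV^2$-curves at finite distance are joined by a shortest path for the $BV^2$ Finsler metric. We extend this theorem to closed oriented manifolds of any dimension, immersed in Euclidean space with any codimension. The shapes may have creases and vertices. The metric is of second order and, in dimension at least two, includes the Lipschitz constant of the deformation. We prove completeness and the existence of minimizing geodesics and optimal reparameterizations. For curves, and for smooth or compatibly triangulated shapes, the distance is automatically finite in positive codimension.

We also compute the unique geodesic between two explicit smooth convex curves. It does not belong to the Bochner space $H^1([0,1],BV^2)$, so the existence theorem needs a larger class of paths even in the plane. Finally, for curves, we derive geodesic equations and prove the convergence of a finite element approximation.

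## 1 Introduction

This paper concerns shortest paths between shapes that are only piecewise regular, such as polygons and triangulated surfaces. Its starting point is the main theorem of Nardi, Peyré and Vialard [15, §2.4]. That theorem asserts that two immersed planar $BV^2$-curves at finite distance are joined by a minimizing geodesic.

We prove an existence theorem in every dimension and codimension, without raising the order of the metric. In dimension at least two we add one term to the norm, the Lipschitz constant of the deformation. For curves this quantity is already controlled by the second variation, and we use exactly the metric of [15].

We also clarify in which sense a geodesic exists. Its velocity belongs to $BV^2$ at almost every time, but need not be a derivative for the $BV^2$-norm. This happens even between smooth curves that are arbitrarily close.

### 1.1 Previous Works

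**Riemannian spaces of curves and surfaces.** Sobolev metrics of integer order at least two on planar curves are geodesically complete [9] and admit minimizing geodesics [15]. Bruveris [8] proved metric completeness and the existence of minimizers for curves in $\mathbb R^n$. Completeness was later extended to manifold-valued curves [4] and to fractional orders above $3/2$ [3].

Bauer, Maor and Wirth [5] obtained completeness and minimizing geodesics for surfaces, using curvature-weighted metrics of order at least three. They conjecture an analogue in higher dimensions, and suggest a second-order Finsler metric on $W^{2,p}$-surfaces with $p>2$. All these spaces consist of $C^1$ immersions. For the related theory on diffeomorphism groups, see [10].

**Finsler spaces and nonsmooth shapes.** The space of $BV^2$-curves was used in [11] for piecewise rigid evolutions, and its geodesics were studied in [15]. On triangulated surfaces, the total variation of the normal has been used as a regularizer [6]. We know of no published existence theorem for $BV^2$ geodesics in dimension two or more.

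**Geodesics without the Radon–Nikodym property.** A Lipschitz curve in a Banach space can be nowhere differentiable. The classical example is $t\mapsto\mathbf 1_{[0,t]}$ in $L^1$; see [12]. It is observed in [15] that $BV^2$ lacks the Radon–Nikodym property, and the limit velocity is constructed there from a martingale converging in $H^1$. This gives a $BV^2$-valued function, but does not give its Bochner measurability in $BV^2$.

The conclusion of [15] leaves open the geodesic equations and the convergence of discretizations. For Sobolev curves, convergent discretizations are given in [7].

### 1.2 Contributions

Section 2 contains the main result, Theorem 2.9: the space of $BV^2$-immersions is complete and has minimizing geodesics in every dimension. The theorem also removes the finite-distance hypothesis of [15]. Theorem 2.11 treats unparameterized shapes.

We replace the arclength derivative by the Nambu bracket derivatives of Arnlind, Hoppe and Huisken [2]. The associated vector fields are divergence free, which makes the second variation coercive across creases (Lemma 2.3). Our Gronwall argument follows [15], and the semicontinuity argument is modeled on [8]. The proofs do not use the existence theorem of [15].

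Section 3 solves a geodesic problem explicitly (Theorem 3.1). It shows that the main theorem of [15] is false if its path space $H^1([0,1],BV^2)$ is read literally, as a Bochner space. Our larger class of paths defines the same distance.

Section 4 addresses the two questions of [15] for curves. It gives the geodesic equations (Theorem 4.1) and the convergence of conforming finite elements (Theorem 4.2).

## 2 Geodesics in the Space of $BV^2$-Immersions

In this section we define the space and its metric, and prove the existence theorem.

Let $M$ be a smooth, closed, connected, oriented manifold of dimension $m\ge1$, and let $n\ge m$. We embed $M$ in a Euclidean space and write $dx$ for the induced volume form. The matrix $\nabla v(x)$ represents $dv(x)$, extended by zero on $(T_xM)^\perp$. Vectors and matrices carry Euclidean norms.

### 2.1 The Space of $BV^2$-Immersions

Let $\mathcal A=BV(M)\cap L^\infty(M)$, for functions with any finite number of components, with norm
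$$\|u\|_{\mathcal A}=\|u\|_\infty+|Du|(M).$$
We use the following facts from [1, Chapter 3, in particular Theorems 3.16, 3.23, 3.78 and 3.96]. They transfer to $M$ through charts.

* **(F1)** Closed balls of $\mathcal A$ are compact in $L^2$.
* **(F2)** A function $u\in\mathcal A$ has one-sided approximate limits $u^\pm$ at $\mathcal H^{m-1}$-almost every point, and they agree outside its jump set $S_u$. The measure $Du$ vanishes on $\mathcal H^{m-1}$-null sets. On $S_u$ it equals $(u^+-u^-)\otimes\nu\,\mathcal H^{m-1}$, where $\nu$ is the normal. With $u^*=(u^++u^-)/2$, Vol'pert's rule reads $D(u_1u_2)=u_1^*Du_2+u_2^*Du_1$.
* **(F3)** For Lipschitz $\Phi$, one has $|D\Phi(u)|\le\operatorname{Lip}(\Phi)|Du|$. Composition with a bi-Lipschitz homeomorphism of $M$ is bounded on $\mathcal A$.

In particular,
$$|D(u_1u_2)|(M)\le\|u_1\|_\infty|Du_2|(M)+\|u_2\|_\infty|Du_1|(M).\tag{2.1}$$
For smooth $\Phi$, Taylor's formula with integral remainder then gives, on bounded subsets of $\mathcal A$,
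$$\|\Phi(u+h)-\Phi(u)\|_{\mathcal A}\le C\|h\|_{\mathcal A},\qquad
\|\Phi(u+h)-\Phi(u)-\Phi'(u)h\|_{\mathcal A}\le C\|h\|_{\mathcal A}^2.\tag{2.2}$$

**Definition 2.1 ($BV^2$-immersions).** Let $X$ be the Banach space of Lipschitz maps $v:M\to\mathbb R^n$ with $\nabla v\in\mathcal A$, normed by
$$\|v\|_X=\|v\|_{L^1}+\|\nabla v\|_{\mathcal A}.$$
Let $\mathcal B$ be the set of $f\in X$ for which there is $\Lambda\ge1$ with
$$\Lambda^{-1}|\xi|\le|\nabla f(x)\xi|\le\Lambda|\xi|\qquad\text{for a.e. }x\text{ and all }\xi\in T_xM.$$
We denote the least such constant by $\Lambda(f)$, and set
$$\mathcal K_R=\{f\in\mathcal B:\Lambda(f)\le R,\ \|f\|_X\le R\}.$$

For $m=1$ we have $X=BV^2$, and for $n=2$ the set $\mathcal B$ is that of [15]. For $m=2$ it contains the triangulated surfaces with nondegenerate faces.

The $1/(2R)$-neighborhood of $\mathcal K_R$ in $X$ lies in $\mathcal K_{2R}$, so $\mathcal B$ is open. By (F1), the sets $\mathcal K_R$ and the closed balls of $X$ are compact in $H^1=H^1(M,\mathbb R^n)$. Hence $\|\cdot\|_X$, extended by $+\infty$, is lower semicontinuous on $H^1$.

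### 2.2 The Norm on the Tangent Space

For $f\in\mathcal B$, let $g_f$ be the induced metric and $d\mu_f=J_f\,dx$ its volume measure. For $I=(i_1<\dots<i_{m-1})$, put $df^I=df^{i_1}\wedge\dots\wedge df^{i_{m-1}}$, with $df^\emptyset=1$. Define a tangent vector field $Z_f^I$ by
$$du\wedge df^I=(\nabla u\,Z_f^I)\,dx.$$
Let $Z_f\in\mathcal A$ be the matrix with these columns. Following [2], set
$$\partial_fu=J_f^{-1}\,\nabla u\,Z_f.$$
For curves this is the arclength derivative $u'/|f'|$.

We need two identities:
$$\operatorname{div}Z_f^I=0,\qquad |pZ_f(x)|=J_f(x)\,|p|_{g_f}\quad(p\in T_x^*M).\tag{2.3}$$
The first holds in distributions. Indeed, $\int_M du\wedge df^I=0$ for smooth $u$, by Stokes' theorem and smooth approximation of $f$ in $W^{1,m}$.

For the second, choose an oriented $g_f$-orthonormal basis $e_1,\dots,e_m$ with $p=|p|_{g_f}e^1$. The numbers $J_f^{-1}pZ_f^I$ are then $|p|_{g_f}$ times the coordinates of the unit multivector $df(e_2)\wedge\dots\wedge df(e_m)$.

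For $W=(W_l)\in\mathcal A$, define
$$TV_f(W)=\sup\Big\{\sum_{l,I}\int_MW_l\,d\phi_{l,I}\wedge df^I:\ \phi\text{ Lipschitz},\ |\phi|\le1\Big\}.\tag{2.4}$$
Smooth test functions give the same supremum. Thus $TV_f(W)$ is the total mass of $\operatorname{div}(W\otimes Z_f)=(\operatorname{div}(W_lZ_f^I))_{l,I}$.

**Definition 2.2 (the $BV^2$ metric).** Fix $\lambda\ge0$, with $\lambda>0$ if $m\ge2$. For $f\in\mathcal B$ and $v\in X$, set
$$\|v\|_f=\int_M\big(|v|+|\partial_fv|\big)\,d\mu_f+TV_f(\partial_fv)+\lambda\|\partial_fv\|_\infty.$$

For $m=1$ and $\lambda=0$ this is the metric of [15]:
$$\|v\|_\gamma=\int|v||\gamma'|\,dx+\int|v'|\,dx+\Big|D\frac{v'}{|\gamma'|}\Big|(M).\tag{2.5}$$

There is a constant $\kappa$, independent of $f$, such that
$$\|\partial_fv\|_\infty\le\kappa\|v\|_f.\tag{2.6}$$
If $\lambda>0$, take $\kappa=1/\lambda$. If $m=1$, take $\kappa=1$, since $\partial_fv$ has zero mean for $\mu_f$.

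The constants in the next lemma do not depend on the second derivatives of $f$.

**Lemma 2.3.** *If $\Lambda(f),\Lambda(\tilde f)\le R$ and $W\in\mathcal A$, then, with $C=C(R)$,*
$$C^{-1}|DW|(M)\le TV_f(W)\le C|DW|(M),$$
$$|TV_f(W)-TV_{\tilde f}(W)|\le C\|\nabla f-\nabla\tilde f\|_\infty|DW|(M).$$

*Proof.* By (F2) and (2.3),
$$\operatorname{div}(W\otimes Z_f)=DW\,Z_f^*.$$
The upper bound and the second estimate follow, because $Z_f$ is polynomial in $\nabla f$.

The average $Z_f^*$ may be degenerate on a crease, so the lower bound needs an argument. Apply (F2) to the pair $(W,Z_f)$, with jump set $S$ and normal $\nu$. Restricting $\operatorname{div}Z_f=0$ to $S$ gives $\nu^TZ_f^+=\nu^TZ_f^-$ at $\mathcal H^{m-1}$-almost every point of $S$. On $S$, every row of $DW$ is a multiple of $\nu^T$. Outside $S$ we have $Z_f^*=Z_f^+$. Therefore
$$DW\,Z_f^*=DW\,Z_f^+.$$
By (2.3), $|pZ_f|\ge R^{-m-1}|p|$ almost everywhere, for all $p\in T_x^*M$. This inequality passes to one-sided approximate limits. Applying it to the rows of the density $DW/|DW|$ proves the lower bound. ∎

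**Proposition 2.4 (comparison of norms).** *There is $C=C(R)$ with the following properties.*

*(i) If $\Lambda(f)\le R$, then*
$$\|v\|_X\le C(1+\|f\|_X)\|v\|_f,\qquad\|v\|_f\le C(1+\|f\|_X)\|v\|_X.$$

*(ii) If $f,\tilde f\in\mathcal K_R$, then $\|v\|_{\tilde f}\le(1+C\|f-\tilde f\|_X)\|v\|_f$.*

*Proof.* Write $J_f^{-1}Z_f=\Phi(x,\nabla f)$. By (2.3), this matrix has range $T_xM$. If $\Psi$ denotes its Moore–Penrose inverse, then
$$\partial_fv=\nabla v\,\Phi(x,\nabla f),\qquad\nabla v=\partial_fv\,\Psi(x,\nabla f).$$
Both $\Phi$ and $\Psi$ are smooth on the bundle of injective linear maps $T_xM\to\mathbb R^n$. On the compact subset defined by $\Lambda\le R$, they agree with smooth compactly supported functions on the surrounding Euclidean space. By (2.1) and (F3),
$$|D\nabla v|(M)\le C|D\partial_fv|(M)+C(1+\|f\|_X)\|\partial_fv\|_\infty.$$
The same estimate holds with $\nabla v$ and $\partial_fv$ exchanged. Lemma 2.3 and (2.6) now give (i).

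For (ii), estimate (2.2) gives
$$\|\partial_fv-\partial_{\tilde f}v\|_{\mathcal A}\le C\|f-\tilde f\|_X\|v\|_X,\qquad \|J_f-J_{\tilde f}\|_\infty\le C\|f-\tilde f\|_X.$$
We conclude by Lemma 2.3 and (i). ∎

It is useful to separate the norm from its dependence on $f$. We have $\|v\|_f=\mathcal N(T_fv)$, where
$$\begin{aligned}
T_fv&=(J_fv,\ J_f\partial_fv,\ \partial_fv\otimes Z_f,\ \lambda\partial_fv),\\
\mathcal N(U)&=\|U_0\|_{L^1}+\|U_1\|_{L^1}+|\operatorname{div}U_2|(M)+\|U_3\|_\infty.
\end{aligned}\tag{2.7}$$
The functional $\mathcal N:L^2\to[0,\infty]$ is a supremum of continuous linear forms. It is therefore convex and lower semicontinuous.

### 2.3 Paths and Existence of Geodesics

**Definition 2.5 (paths and geodesics).** A *path* is a map $\Gamma\in H^1([0,1],H^1)$ such that
$$\Gamma(t)\in\mathcal B\ \text{ for every }t,\qquad\int_0^1\|\Gamma_t\|_X^2\,dt<\infty.$$
It is a *Bochner path* if it belongs to the Bochner space $H^1([0,1],X)$. Its length and energy are
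$$L(\Gamma)=\int_0^1\|\Gamma_t\|_{\Gamma(t)}\,dt,\qquad E(\Gamma)=\int_0^1\|\Gamma_t\|_{\Gamma(t)}^2\,dt.$$
The distance $d(f_0,f_1)$ is the infimum of the lengths of paths from $f_0$ to $f_1$. Such a path is a *geodesic* if $E(\Gamma)=d(f_0,f_1)^2$.

The integrands are measurable by lower semicontinuity and (2.7). By the Cauchy–Schwarz inequality, geodesics are exactly the shortest paths of constant speed.

Jensen's inequality for lower semicontinuous convex functions on $H^1$ gives
$$\|\Gamma(t_2)-\Gamma(t_1)\|\le\int_{t_1}^{t_2}\|\Gamma_t\|\,dt,\tag{2.8}$$
both for $\|\cdot\|_X$ and for each fixed norm $\|\cdot\|_f$. Thus every path is continuous in $X$, lies in some $\mathcal K_R$, and has finite energy.

The next lemma shows that, for planar curves, $d$ is the distance of [15].

**Lemma 2.6.** *The infimum of $E$ over paths from $f_0$ to $f_1$ equals $d(f_0,f_1)^2$. So does the infimum over Bochner paths.*

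*Proof.* Let $\Gamma^N$ be the piecewise affine interpolation of a path $\Gamma$ at the times $t_i=i/N$. Put
$$\omega_N=\sup_{|t-t'|\le1/N}\|\Gamma(t)-\Gamma(t')\|_X.$$
Since $\omega_N\to0$, the map $\Gamma^N$ is a path for large $N$. For $t\in(t_i,t_{i+1})$, inequality (2.8) and Proposition 2.4(ii) give
$$\|\Gamma_t^N\|_{\Gamma^N(t)}\le(1+C\omega_N)\,N\int_{t_i}^{t_{i+1}}\|\Gamma_t(t')\|_{\Gamma(t')}\,dt'.\tag{2.9}$$
Hence $\limsup L(\Gamma^N)\le L(\Gamma)$. Remove the constant pieces of $\Gamma^N$ and reparameterize it with constant speed. The result is piecewise $C^1$ in $X$ and has energy $L(\Gamma^N)^2$. Since $E\ge L^2$ for every path, the lemma follows. ∎

**Lemma 2.7.** *Given $R$ and $\ell$, there is $R'$ such that every path starting in $\mathcal K_R$ with length at most $\ell$ stays in $\mathcal K_{R'}$.*

*Proof.* By Fubini's theorem, we may assume that $t\mapsto\nabla\Gamma(t,x)$ is absolutely continuous for a.e. $x$. By (2.3) and (2.6), for a.e. $(t,x)$ and all $\xi\in T_xM$,
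$$|\nabla\Gamma_t\,\xi|\le|\partial_\Gamma\Gamma_t|\,|\nabla\Gamma\,\xi|\le\kappa\|\Gamma_t\|_\Gamma\,|\nabla\Gamma\,\xi|.$$
Integrating gives $\Lambda(\Gamma(t))\le Re^{\kappa\ell}$. Proposition 2.4(i) and (2.8) then give
$$1+\|\Gamma(t)\|_X\le1+R+C\int_0^t(1+\|\Gamma\|_X)\,\|\Gamma_t\|_\Gamma\,dt',$$
with $C=C(R,\ell)$. By Gronwall's inequality, $1+\|\Gamma(t)\|_X\le(1+R)e^{C\ell}$. ∎

**Proposition 2.8 (compactness and semicontinuity).** *Let $\Gamma^j$ be paths of bounded energy starting in $\mathcal K_R$. A subsequence converges in $C([0,1],H^1)$ to a path $\Gamma$ with $E(\Gamma)\le\liminf_jE(\Gamma^j)$.*

*Proof.* We may assume that the energies converge to their lower limit. By Lemma 2.7 and Proposition 2.4, all the paths lie in one set $\mathcal K_{R'}$, and $\int\|\Gamma_t^j\|_X^2dt\le C$. By the Arzelà–Ascoli theorem and weak compactness, a subsequence satisfies
$$\Gamma^j\to\Gamma\ \text{ in }C([0,1],H^1),\qquad\Gamma_t^j\rightharpoonup\Gamma_t\ \text{ in }L^2([0,1],H^1),$$
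and $\nabla\Gamma^j\to\nabla\Gamma$ a.e. on $[0,1]\times M$. The limit takes its values in $\mathcal K_{R'}$.

The functional $u\mapsto\int\|u(t)\|_X^2dt$ is convex on $L^2([0,1],H^1)$, and strongly lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Hence $\Gamma$ is a path.

The expression $T_{\Gamma^j}\Gamma_t^j$ is linear in $(\Gamma_t^j,\nabla\Gamma_t^j)$. Its coefficients are uniformly bounded and converge almost everywhere. Consequently
$$T_{\Gamma^j}\Gamma_t^j\rightharpoonup T_\Gamma\Gamma_t\quad\text{in }L^2([0,1]\times M).$$
The functional $U\mapsto\int\mathcal N(U(t))^2dt$ is weakly lower semicontinuous, for the same reason as above. The energy inequality follows from (2.7). ∎

**Theorem 2.9 (completeness and existence of geodesics).** *Let $1\le m\le n$.*

*(i) Two elements of $\mathcal B$ are at finite distance if and only if they lie in the same connected component. On each component, $d$ is a complete distance inducing the topology of $X$.*

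*(ii) Any two elements of one component are joined by a geodesic.*

*(iii) Suppose $n>m$. If $m=1$, then $\mathcal B$ is connected, so any two curves are joined by a geodesic. For arbitrary $m$, two maps $f_0,f_1\in\mathcal B$ are joined by a geodesic whenever they are smooth immersions on each closed simplex of a common smooth triangulation. This includes every pair of smooth immersions.*

*Proof.* *Step 1: The distance.* Let $f\in\mathcal K_R$. Using the straight segment and Proposition 2.4, we get
$$d(f,\tilde f)\le C(R)\|f-\tilde f\|_X\qquad\text{if }\|f-\tilde f\|_X\le1/(2R).$$
Lemma 2.7, Proposition 2.4 and (2.8) give
$$\|f-\tilde f\|_X\le C(R,\ell)\,d(f,\tilde f)\qquad\text{if }d(f,\tilde f)<\ell.$$
So $d$ separates points and induces the topology of $X$. The classes of points at finite distance are open and path connected, and hence are the components.

A $d$-Cauchy sequence lies in some $\mathcal K_R$, by Lemma 2.7. By the second inequality it converges in $X$, to an element of $\mathcal K_R$. By the first it converges for $d$. This proves (i).

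*Step 2: Existence.* By Lemma 2.6 there are paths from $f_0$ to $f_1$ whose energies tend to $d(f_0,f_1)^2$. The limit provided by Proposition 2.8 has the same endpoints and is a geodesic.

*Step 3: Finiteness of the distance.* In both cases of (iii), $f_0$ and $f_1$ can be approximated in $W^{1,\infty}$ by maps $p_0,p_1$ that are piecewise linear on a common triangulation.

For $m=1$, each $f_i'$ is a uniform limit of step functions. We subtract their means and integrate. In the second case we apply the secant approximation theorem [14, §9] to $(f_0,f_1)$. It says that a map smooth on each simplex of a finite complex is approximated uniformly, together with its differential, by its linear interpolants on suitable subdivisions.

The maps $p_i$ belong to $X$. If the approximation is close enough, the segment from $f_i$ to $p_i$ lies in $\mathcal B$.

The piecewise linear maps on the chosen triangulation form a finite-dimensional subspace of $X$. Those that are degenerate on a given $m$-simplex form an algebraic set of codimension $n-m+1\ge2$. The complement of finitely many such sets is connected and lies in $\mathcal B$. Thus $f_0$ and $f_1$ lie in one component, and (ii) applies. ∎

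**Remark 2.10 (the Lipschitz term).** For $m\ge2$, completeness fails if $\lambda=0$. It also fails if $\|\partial_fv\|_\infty$ is replaced by $\|\partial_fv\|_{L^p(\mu_f)}$ with $p<\infty$.

Indeed, the speed of $t\mapsto tf$ is then at most $C(t^{m-2}+t^{m/p-1})$, which is integrable on $(0,1]$. So the sequence $f/j$ is Cauchy, and its volume tends to zero. On the other hand, $|\partial_tJ_\Gamma|\le\sqrt m\,|\partial_\Gamma\Gamma_t|J_\Gamma$, so the volume is Lipschitz for $d$. As the volume is positive on $\mathcal B$, the sequence has no limit.

### 2.4 Geodesic Distance Between Geometric Shapes

Let $\mathcal G$ be the set of orientation-preserving bi-Lipschitz homeomorphisms $\varphi$ of $M$ with $\nabla\varphi\in\mathcal A$. By the chain rule, (2.1) and (F3), it is a group. Moreover, $v\mapsto v\circ\varphi$ is bounded on $X$ and on $H^1$, and preserves $\mathcal B$.

We have $\partial_{f\circ\varphi}(v\circ\varphi)=(\partial_fv)\circ\varphi$. Changing variables in Definition 2.2 and (2.4) gives $\|v\circ\varphi\|_{f\circ\varphi}=\|v\|_f$. Hence $\mathcal G$ acts by isometries. On $\mathcal B/\mathcal G$ we set
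$$\mathcal D([f_0],[f_1])=\inf_{\varphi\in\mathcal G}d(f_0,f_1\circ\varphi).$$
No injectivity of the immersions is assumed.

**Theorem 2.11 (geometric existence).** *If $\mathcal D([f_0],[f_1])<\infty$, the infimum is attained. On each class of shapes at finite distance, $\mathcal D$ is a complete geodesic distance.*

*Proof.* Take a minimizing sequence $\varphi_j$. By Lemma 2.7, the maps $f_1\circ\varphi_j$ lie in some $\mathcal K_R$. The identity
$$\nabla(f_1\circ\varphi_j)=(\nabla f_1\circ\varphi_j)\,\nabla\varphi_j$$
bounds the singular values of $d\varphi_j$ from above and below. So the maps $\varphi_j$ and $\varphi_j^{-1}$ are uniformly Lipschitz. A subsequence converges uniformly to an orientation-preserving bi-Lipschitz homeomorphism $\varphi$.

Apply Proposition 2.8 to geodesics from $f_0$ to $f_1\circ\varphi_j$. We obtain a path from $f_0$ to $f_1\circ\varphi$ with energy at most $\mathcal D([f_0],[f_1])^2$. In particular $f_1\circ\varphi\in\mathcal B$. Writing $\dagger$ for the Moore–Penrose inverse, (2.1) and (F3) give
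$$\nabla\varphi=(\nabla f_1\circ\varphi)^\dagger\,\nabla(f_1\circ\varphi)\in\mathcal A.$$
Thus $\varphi\in\mathcal G$ attains the infimum. It follows that $\mathcal D$ separates orbits, and that the projected path is a geodesic.

Finally, a Cauchy sequence of orbits has a subsequence whose consecutive distances are summable. Choosing optimal representatives successively lifts it to a Cauchy sequence in $\mathcal B$. The lift converges by Theorem 2.9. ∎

## 3 An Explicit Geodesic Between Smooth Curves

In this section $m=1$, $n=2$ and $\lambda=0$, so the metric is (2.5). We show that Bochner paths do not suffice in Theorem 2.9. Superscripts $1,2$ denote Cartesian components, and $a_+,a_-$ denote positive and negative parts.

### 3.1 Construction of the Path

Fix a smooth closed convex curve $\gamma_0$ that meets the strip $[0,1]\times\mathbb R$ in two horizontal unit segments. We parameterize it by arclength on a circle $M$. This loses nothing, since (2.5) is unchanged by rescaling the parameter.

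The circle is the union of two *sides* $M_1,M_2$, a *left cap* $M_-$ and a *right cap* $M_+$. On each side we use the abscissa $x\in[0,1]$ of $\gamma_0$ as a coordinate.

Choose smooth nondecreasing functions $\alpha,\beta:[0,1]\to[0,1]$ such that
$$\alpha=0\text{ near }0,\quad\alpha=1\text{ on }[\tfrac12,1],\qquad\beta=0\text{ on }[0,\tfrac12],\quad\beta=1\text{ near }1.$$
For $\varepsilon>0$ and $t\in[0,1]$, put
$$\bar z(t,x)=\varepsilon\big(\min\{t,\alpha(x)\}-\min\{t,\beta(x)\}\big),\qquad\bar q=e^{\bar z}-1.$$
Extend $\bar q$ by zero for $x\notin[0,1]$, and define
$$\bar\Gamma(t)=\Big(\gamma_0^1+\int_{-\infty}^{\gamma_0^1}\bar q(t,x)\,dx,\ \ \gamma_0^2\Big),\qquad\gamma_1=\bar\Gamma(1).$$

This deformation fixes the left cap, stretches the sides and translates the right cap. The curve $\gamma_1$ is smooth, embedded and convex, and it tends to $\gamma_0$ in $C^\infty$ as $\varepsilon\to0$. We have
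$$\bar z_t=\varepsilon\mathbf 1_{\Omega_t},\qquad\Omega_t=\{x:\beta(x)<t<\alpha(x)\}.\tag{3.1}$$
For $0<t<1$, the set $\Omega_t$ is an open interval containing $1/2$, with closure in $(0,1)$. Thus the stretching takes place in a window moving from left to right. The velocities are bounded in $X$, so $\bar\Gamma$ is a path.

Set
$$\Delta=\int_0^1\bar q(1,x)\,dx,\qquad Q(q)=\iint_{0<y<x<1}\int_0^1q_t(t,y)\,q(t,x)\,dt\,dy\,dx.$$
Evaluating the terms of (2.5) in decreasing order of differentiation gives
$$L(\bar\Gamma)=4\varepsilon+2\Delta+\Big[\int_M(\gamma_1^1-\gamma_0^1)+2Q(\bar q)\Big].\tag{3.2}$$

### 3.2 Minimality and Uniqueness

**Theorem 3.1 (no Bochner geodesic).** *For all sufficiently small $\varepsilon>0$, the only geodesic from $\gamma_0$ to $\gamma_1$ is the constant speed reparameterization of $\bar\Gamma$. At almost every time, it fails to be differentiable for the $BV^2$-norm. Consequently $d(\gamma_0,\gamma_1)<\infty$, but $E$ has no minimizer among Bochner paths from $\gamma_0$ to $\gamma_1$.*

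*Proof.* Let $\Gamma$ be any path from $\gamma_0$ to $\gamma_1$ with $L(\Gamma)\le L(\bar\Gamma)$. Write $v=\Gamma_t$ and $w=v'/|\Gamma'|$. The constants below are independent of $\varepsilon$ and $\Gamma$. Since $L(\bar\Gamma)\le C\varepsilon$, Lemma 2.7 and Proposition 2.4 give
$$\sup_t\|\Gamma(t)-\gamma_0\|_X\le\int_0^1\|v\|_X\,dt\le C\varepsilon.\tag{3.3}$$
On the side $M_i$, put
$$q_i=\partial_x\Gamma^1-1,\qquad z_i=\log(1+q_i).$$
These functions have $\mathcal A$-norm $O(\varepsilon)$ on the side. They agree with $\bar q$ and $\bar z$ at $t=0,1$.

We measure the deviation of $\Gamma$ from $\bar\Gamma$ by the following defects:
$$\begin{aligned}
\delta_0&=\int_0^1\!\!\int_{M_-}|v|,&
\delta_1&=\int_0^1\!\!\int_{M_-\cup M_+}|v'|+\sum_i\int_0^1\!\!\int_0^1(\partial_tq_i)_-,\\
\eta&=\int_0^1|Dw^2|(M)\,dt,&
\delta_2&=\sum_i\int_0^1|D\partial_tz_i|((0,1))\,dt-4\varepsilon.
\end{aligned}$$

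*Step 1: The second-order term.* Let
$$V=\int_0^1|Dw|(M)\,dt,\qquad V_1=\int_0^1|Dw^1|(M)\,dt.$$
The triangle inequality in $\mathbb R^2$, applied to the measure $(|Dw^1|,|Dw^2|)\,dt$, gives $V^2\ge V_1^2+\eta^2$. As $V\le C\varepsilon$, we obtain $\eta\le C\varepsilon$ and
$$V\ge V_1+\frac{\eta^2}{C\varepsilon}.$$

Each component of $w$ has zero arclength mean, so $\|w^l\|_{\mathcal A}\le2|Dw^l|(M)$. Also $(v^2)'=|\Gamma'|w^2$, and $\partial_x\gamma_0^2=0$ on the sides. Integrating in time shows that $p=\partial_x\Gamma^2/(1+q_i)$ has $\mathcal A$-norm at most $C\eta$ on $M_i$, for every $t$. On that side,
$$\partial_tz_i=\pm w^1\sqrt{1+|p|^2},\qquad\big\|\sqrt{1+|p|^2}-1\big\|_{\mathcal A}\le C\eta^2,$$
where the sign depends on the orientation and the estimate comes from (2.2). Hence $4\varepsilon+\delta_2\le V_1+C\varepsilon\eta^2$. For small $\varepsilon$, it follows that
$$V\ge4\varepsilon+\delta_2+\eta^2.\tag{3.4}$$

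Now integrate the positive and negative parts of $D\partial_tz_i$ over $t\in[0,1]$. The difference of the two resulting measures is $\varepsilon(\alpha'-\beta')\,dx$. Since $\alpha'\beta'=0$, these measures are $\varepsilon\alpha'dx+\theta_i$ and $\varepsilon\beta'dx+\theta_i$ for some measure $\theta_i\ge0$. Thus
$$\delta_2=2\sum_i\theta_i((0,1))\ge0,$$
and for $t_1\le t_2$,
$$-\varepsilon\beta'dx-\theta_i\le Dz_i(t_2)-Dz_i(t_1)\le\varepsilon\alpha'dx+\theta_i.\tag{3.5}$$

*Step 2: The lower-order terms.* On $M_i$ we have $|v'|\ge\partial_tq_i+2(\partial_tq_i)_-$. Therefore
$$\int_0^1\!\!\int_M|v'|\ge2\Delta+\delta_1.\tag{3.6}$$

On the caps, $|\Gamma'(t)|-1$ has $L^1$-norm at most $\delta_1$. By (3.3), replacing $|v||\Gamma'|$ by $|v|$ there changes the space-time integral by at most $C\varepsilon\delta_1$. On the right cap we then use $|v|\ge v^1$.

On the side $M_i$ we use
$$|v||\Gamma'|\ge v^1+v^1q_i,\qquad v^1(t,x)=v^1(t,0)+\int_0^x\partial_tq_i(t,y)\,dy.$$
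The point $x=0$ is an endpoint of $M_-$, so $\int_0^1|v(t,0)|\,dt\le C(\delta_0+\delta_1)$. Since $|q_i|\le C\varepsilon$, and $\gamma_1=\gamma_0$ on $M_-$, we obtain
$$\int_0^1\!\!\int_M|v||\Gamma'|\ge\int_M(\gamma_1^1-\gamma_0^1)+Q(q_1)+Q(q_2)+\delta_0-C\varepsilon(\delta_0+\delta_1).\tag{3.7}$$

*Step 3: The order of stretching.* For $y<x$, define
$$F_{xy}(a)=\big(e^{-\varepsilon(\beta(x)-\beta(y))}(1+a)-1\big)_+,\qquad G_i(t,x,y)=q_i(t,x)-F_{xy}(q_i(t,y)).$$
Define $\bar G$ in the same way from $\bar q$. For a.e. $y$,
$$\int_0^1\partial_tq_i(t,y)\,F_{xy}(q_i(t,y))\,dt=\int_0^{\bar q(1,y)}F_{xy}(a)\,da,$$
and the same identity holds with $\bar q$ in place of $q_i$.

If $y\in\Omega_t$ and $x>y$, then $\bar z(t,y)=\varepsilon(t-\beta(y))$ and $\bar z(t,x)=\varepsilon(t-\beta(x))_+$. Hence $\bar q_t(t,y)\,\bar G(t,x,y)=0$ almost everywhere. Consequently
$$Q(q_i)-Q(\bar q)=\iint_{y<x}\int_0^1\partial_tq_i(t,y)\,G_i(t,x,y)\,dt\,dy\,dx.$$

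We have $|G_i|\le C\varepsilon$. By (3.5),
$$z_i(t,x)\ge z_i(t,y)-\varepsilon(\beta(x)-\beta(y))-\delta_2.$$
Also $q_i(t,x)\ge-k_i(x)$, where $k_i(x)=\int_0^1(\partial_tq_i(t,x))_-\,dt$. Together these inequalities give
$$(G_i)_-\le2\delta_2+k_i(x),\qquad\int_0^1k_i\le\delta_1.$$
Finally, $\int_0^1|\partial_tq_i(t,y)|\,dt\le C\varepsilon$ for a.e. $y$, by (3.3). Splitting into positive and negative parts yields
$$Q(q_1)+Q(q_2)\ge2Q(\bar q)+\delta_3-C\varepsilon(\delta_1+\delta_2),\tag{3.8}$$
where
$$\delta_3=\sum_i\iint_{y<x}\int_0^1(\partial_tq_i(t,y))_+\,(G_i(t,x,y))_+\,dt\,dy\,dx\ge0.$$

Combining (3.2), (3.4) and (3.6)–(3.8), we find
$$L(\Gamma)\ge L(\bar\Gamma)+\eta^2+\delta_3+(1-C\varepsilon)(\delta_0+\delta_1+\delta_2).$$
For small $\varepsilon$, this shows that $\bar\Gamma$ is a shortest path and that all the defects of $\Gamma$ vanish.

*Step 4: Uniqueness.* From $\eta=\delta_0=\delta_1=0$ we see that $\Gamma$ moves horizontally, fixes the left cap and translates the right cap. Moreover, $z_i$ is nondecreasing in $t$.

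Since $\theta_i=0$, inequality (3.5) makes $z_i(t,\cdot)$ Lipschitz. By (2.8), $z_i$ is then jointly continuous, and absolutely continuous in $t$ for every $x$. We also have $G_i\ge0$. By continuity, $\delta_3=0$ implies that, for every $y<x$,
$$z_i(\cdot,y)\text{ is locally constant on }\{t:G_i(t,x,y)>0\}.\tag{3.9}$$

Put $s_i(t)=z_i(t,\frac12)/\varepsilon$. This function is nondecreasing from $0$ to $1$. We claim that $z_i(t,\cdot)=\bar z(s_i(t),\cdot)$.

First let $y<\frac12$. By (3.5), the gap $\varepsilon s_i(t)-z_i(t,y)$ is nonnegative and nondecreasing in $t$. It is positive exactly when $G_i(t,\frac12,y)>0$. If it is positive at time $t$, then (3.9) gives $z_i(t,y)=z_i(1,y)=\varepsilon\alpha(y)$. Since $z_i(t,y)\le\varepsilon\alpha(y)$ at all times, we get
$$z_i(t,y)=\varepsilon\min\{s_i(t),\alpha(y)\}.$$

Next let $x>\frac12$. The function
$$t\mapsto G_i(t,x,\tfrac12)=q_i(t,x)-\bar q(s_i(t),x)$$
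is nonnegative and vanishes at $t=0,1$. On a component of its positivity set, $s_i$ is constant by (3.9), so the function is nondecreasing there. But it vanishes at the right endpoint of that component. Hence it vanishes identically, and the claim follows.

The displacement of the right cap equals $\int_0^1\bar q(s_i(t),x)\,dx$ for both $i=1$ and $i=2$. This integral is strictly increasing in $s_i(t)$. Therefore $s_1=s_2=:s$ and $\Gamma=\bar\Gamma\circ s$. The speed of $\bar\Gamma$ lies between $4\varepsilon$ and $C\varepsilon$. So requiring constant speed determines $s$ uniquely and makes it bi-Lipschitz.

*Step 5: Failure of differentiability.* Every curve $\bar\Gamma(t)$ is of class $C^1$, and $C^1\cap X$ is closed in $X$. A derivative of the geodesic for the norm of $X$ would therefore be of class $C^1$. However, by (3.1), at almost every time its velocity satisfies
$$\partial_xv^1=\varepsilon\,s'(t)\,e^{\bar z(s(t),\cdot)}\,\mathbf 1_{\Omega_{s(t)}}$$
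on each side, with $s'(t)>0$. This function has two jumps.

Bochner paths are differentiable in norm almost everywhere, so the geodesic is not a Bochner path. By Lemma 2.6, a minimizer among Bochner paths would be a geodesic. Hence no such minimizer exists. ∎

## 4 Geodesic Equations and Approximation for Curves

In this section $M=\mathbb R/\mathbb Z$ and $n\ge2$. We use the metric (2.5) and the equivalent norm $\|h\|_X=\|h\|_{L^1}+\|h'\|_{\mathcal A}$.

### 4.1 Geodesic Equations

Let $\Gamma$ be a nonconstant geodesic, and write
$$v=\Gamma_t,\qquad\rho=|\Gamma'|,\qquad\tau=\Gamma'/\rho,\qquad w=v'/\rho.$$
Section 3 shows that the singular part of $Dv'(t)$ can move with time. We therefore work with a time-dependent reference measure. Fix any finite Borel measure $\sigma$ with
$$\sigma\ge dx+|D\Gamma'(0)|+\int_0^1|Dv'(t)|\,dt,$$
and put $\sigma^t=\sigma+|Dv'(t)|$.

Let $X_\sigma=\{h\in X:Dh'\ll\sigma\}$, and define $X_{\sigma^t}$ likewise. The space $X_\sigma$ is separable and contains $W^{2,1}$ and all the curves $\Gamma(t)$.

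A *variation* is a map $h\in H^1([0,1],H^1)$ such that $h(0)=h(1)=0$, $\int\|h_t\|_X^2dt<\infty$, and $h(t),h_t(t)\in X_{\sigma^t}$ for a.e. $t$.

**Theorem 4.1 (geodesic equations).** *There are Borel maps $a,b,c$ from $[0,1]\times M$ to the closed unit ball of $\mathbb R^n$ with the following properties.*

*(i) For a.e. $t$, we have $a\cdot v=|v|$ and $b\cdot v'=|v'|$ a.e. on $M$, and $c\cdot Dw=|Dw|$.*

*(ii) Define the momentum and the force by*
$$\begin{aligned}
P(t)h&=\int_M(\rho\,a\cdot h+b\cdot h')\,dx+\int_Mc\cdot D\Big(\frac{h'}\rho\Big),\\
F(t)h&=\int_M|v|\,\tau\cdot h'\,dx-\int_Mc\cdot D\Big(\frac{(\tau\cdot h')\,w}\rho\Big).
\end{aligned}$$
*Then $\int_0^1\big(P(t)h_t(t)+F(t)h(t)\big)\,dt=0$ for every variation $h$.*

*(iii) The momentum agrees for a.e. $t$ with a Lipschitz curve in $X_\sigma^*$, and $\dot P=F$ in the weak\* sense.*

Note that $P(t)h\le\|h\|_{\Gamma(t)}$ for every $h\in X$, with equality at $h=v(t)$ by (i). So the normalized velocity maximizes $P(t)$ on the Finsler unit ball, and the maximum is $1$. This is Pontryagin's maximum condition with constant Hamiltonian, and (iii) is the adjoint equation.

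*Proof.* For $\gamma\in\mathcal B$ and $u\in X$, consider the triple of measures
$$\mathcal T(\gamma,u)=\big(|\gamma'|u\,dx,\ \ u'dx,\ \ D(u'/|\gamma'|)\big).$$
The sum of their masses is $\|u\|_\gamma$.

If $h$ is a variation, then $\Gamma+\delta h$ is a path for small $|\delta|$, by (2.8). By (2.2),
$$\mathcal T(\Gamma+\delta h,v+\delta h_t)=U+\delta\,\mathcal Lh+O(\delta^2)$$
in the time-integrated mass norm. Here $U=\mathcal T(\Gamma,v)$ and
$$\mathcal Lh=\Big((\rho h_t+(\tau\cdot h')v)\,dx,\ \ h_t'\,dx,\ \ D\frac{h_t'-(\tau\cdot h')w}\rho\Big).$$

By (F2) and (F3), all the measures in $U(t)$ and $\mathcal Lh(t)$ are absolutely continuous with respect to $\sigma^t$. They depend weakly\* measurably on $t$. We may therefore regard $U$ and $\mathcal Lh$ as elements of
$$Y=L^1(dt\otimes\sigma^t;\mathbb R^n)^3,$$
equipped with the sum of the three norms.

Since $\Gamma$ minimizes length, $\|U+\delta\mathcal Lh\|_Y\ge\|U\|_Y-O(\delta^2)$. The left side is convex in $\delta$, so it is minimal at $\delta=0$. Thus the distance from $U$ to the range of $\mathcal L$ is $\|U\|_Y$.

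By the Hahn–Banach theorem, some functional of norm one vanishes on this range and takes the value $\|U\|_Y$ at $U$. Represent it by Borel maps $(a,b,c)$ bounded by one. Its value at $U$ gives (i), and its vanishing on the range of $\mathcal L$ gives (ii).

For (iii), take $h(t)=\chi(t)k$ with $k\in X_\sigma$ and $\chi\in C_c^\infty(0,1)$. This gives $\frac d{dt}P(t)k=F(t)k$ in distributions. Since $\Gamma$ has constant speed, $\|v(t)\|_X$ is essentially bounded, so $|F(t)k|\le C\|k\|_X$. The claim follows by letting $k$ range over a countable dense subset of $X_\sigma$. ∎

### 4.2 Finite Element Approximation

Let $\mathbb V_K$ be the space of continuous maps that are affine between the nodes $j/K$. Nodal interpolation can collapse an edge near a cusp, so we sample the derivative instead.

For $u\in BV$, let $\pi_Ku$ be the step function whose value on $(j/K,(j+1)/K)$ is the right limit of $u$ at $j/K$. Define a linear projection $\Pi_K:X\to\mathbb V_K$ by
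$$\Pi_Kh(0)=h(0),\qquad(\Pi_Kh)'=\pi_Kh'-\int_M\pi_Kh'.$$
Given $\gamma_0,\gamma_1\in\mathcal B$, let $\mathcal P_{K,N}$ be the set of paths from $\Pi_K\gamma_0$ to $\Pi_K\gamma_1$ that take values in $\mathbb V_K\cap\mathcal B$ and are affine on each time interval $[i/N,(i+1)/N]$.

**Theorem 4.2 (convergence).** *For large $K$ and $N$, the energy has a minimizer $\Gamma^{K,N}$ on $\mathcal P_{K,N}$, and*
$$E(\Gamma^{K,N})\le\Big(1+\frac CK+\frac CN\Big)\,d(\gamma_0,\gamma_1)^2,$$
*with $C$ independent of $K$ and $N$. Along any sequence with $K,N\to\infty$, the energies converge to $d(\gamma_0,\gamma_1)^2$, and a subsequence of the minimizers converges in $C([0,1],H^1)$ to a geodesic from $\gamma_0$ to $\gamma_1$.*

*Proof.* Sampling increases neither the supremum norm nor the variation, and $\|\pi_Ku-u\|_{L^1}\le|Du|(M)/K$. Therefore
$$\Big|\int_M\pi_Kh'\Big|+\|\Pi_Kh-h\|_{W^{1,1}}\le\frac CK\|h\|_X.\tag{4.1}$$
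For large $K$, the operator $\Pi_K$ thus maps $\mathcal K_R$ into a fixed set $\mathcal K_{R'}$. Also $\Pi_K\gamma_i\to\gamma_i$ in $H^1$.

Let $\gamma\in\mathcal K_R$ and $u\in X$. Since $\pi_K(u'/|\gamma'|)=\pi_Ku'/|\pi_K\gamma'|$, estimates (2.2) and (4.1) give
$$\Big\|\frac{(\Pi_Ku)'}{|(\Pi_K\gamma)'|}-\pi_K\frac{u'}{|\gamma'|}\Big\|_{\mathcal A}\le\frac CK\|u\|_X.$$
By (4.1), the two lower-order terms of (2.5) also change by at most $C\|u\|_X/K$. Proposition 2.4 then gives
$$\|\Pi_Ku\|_{\Pi_K\gamma}\le(1+C/K)\|u\|_\gamma.\tag{4.2}$$

Let $\Gamma$ be a geodesic from $\gamma_0$ to $\gamma_1$, which exists by Theorem 2.9. It is Lipschitz in $X$, so $\omega_N\le C/N$ in (2.9). By (2.9) and (4.2), the path $\Pi_K\Gamma^N$ belongs to $\mathcal P_{K,N}$ and satisfies the stated energy bound.

The affine constraints defining $\mathcal P_{K,N}$ are closed in $C([0,1],H^1)$. Hence Proposition 2.8 provides a minimizer. Applied to any sequence of such minimizers with $K,N\to\infty$, it also provides a limit path from $\gamma_0$ to $\gamma_1$ whose energy is at most $\liminf E(\Gamma^{K,N})$. This energy is at least $d(\gamma_0,\gamma_1)^2$. Together with the upper bound, this proves the remaining assertions. ∎

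## 5 Conclusion

The existence of $BV^2$ geodesics holds in every dimension and codimension. The proof rests on two properties of the metric:

1. Once the distortion is bounded, the metric controls the ambient norm with a constant that grows only linearly in the second variation of the shape.
2. The metric is a fixed lower semicontinuous convex functional of quantities that are linear in the velocity and involve only first derivatives of the shape.

The proof uses weak convergence of velocities, as in the direct method for convex integrands [13]. Theorem 3.1 shows that no argument can give a minimizer in the Bochner class in general.

Several questions remain. For $2\le m<n$, we have not decided whether all of $\mathcal B$ is connected. The example of Section 3 concerns parameterized curves, and we do not know whether optimizing over reparameterizations can always restore Bochner regularity. Theorem 4.1 gives necessary conditions but no well-posed initial value problem. Theorem 4.2 concerns the exactly integrated energy, and does not cover the quadrature and regularization used in the computations of [15].
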